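# Trading Unknown Input Observers for Actuator Switches: A Sharp Threshold with an Undecidable Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study noise-free discrete-time linear systems in which fixed but unknown sets of at most $q_1$ actuators and $q_2$ sensors are attacked, and the controller may keep at most $r$ actuators switched off at a time. We ask how much observability these switches can replace. Suppose that the plant is stabilizable without any $q_1$ actuators, and observable without any $2q_2$ sensors when any $s$ inputs are unknown. If $r\ge q_1$ and $r+s\ge 2q_1$, a controller whose random choices the attacker cannot foresee drives the state to zero almost surely. If $q_1\le r<2q_1$ and $r+s=2q_1-1$, no algorithm decides, for such plants of arbitrary order, whether a stabilizing controller exists. This already happens with two actuators and one attack-free sensor. For $r$ in the same range, and generic plants with at least $2q_1$ states and actuators, one switch replaces one sensor: stabilization is possible with more than $2(q_1+q_2)-r$ sensors and impossible with fewer.

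## I. Introduction

When a control loop is closed over a network, an intruder may rewrite both the measurements and the commands. A suspicious measurement can be ignored in software. A corrupted command keeps acting on the plant until the actuator is disconnected, and operating rules often limit how many actuators may be out of service together. It is therefore useful to know what a given number of simultaneous disconnections can achieve.

Estimation under sensor attacks is characterized in [2], [3], and attack identification in [4]. In [5], it is shown that the state can be reconstructed under $q_1$ actuator attacks and $q_2$ sensor attacks if and only if the plant is strongly observable with any $2q_1$ inputs unknown and any $2q_2$ sensors removed. There, all actuators stay connected. Yang, Murguia, Kuijper, and Nešić [1] estimate the state with a bank of Unknown Input Observers (UIOs), isolate the attacked actuators, and stabilize the plant by switching those actuators off. Their partial UIOs also handle $2q_1$ unknown inputs, and the switches are used only after isolation. In other work, stealthy attacks are revealed or hindered by changing the system matrices [6], [7], the set of active actuators [8], or the network topology [9].

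Our question comes from the two ingredients of [1]. A disconnected actuator is a known input, so switches should be able to do part of the work of the observers. *If at most $r$ actuators may be off at a time, how many unknown inputs must the observers still tolerate?* For noise-free plants and fixed attacked sets, we obtain the following answer.

1. For $q_1\le r\le 2q_1$, strong observability with $2q_1-r$ unknown inputs and $2q_2$ missing sensors suffices, together with a necessary stabilizability condition (Theorem 1).
2. For every $q_1\le r<2q_1$, lowering this number by one makes the existence of a controller undecidable (Theorem 3). In particular, no computable rank or matrix inequality test characterizes stabilizability when $r=q_1$, the budget of the partial UIO scheme in [1].
3. In the same range, generic plants with at least $2q_1$ states and actuators are stabilizable above $2(q_1+q_2)-r$ sensors and not below (Theorem 4). The undecidable plants have exactly this many sensors.

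Our controller tries hypotheses until one is never falsified, as in switching adaptive control [10], and disconnects actuators at random, as in [8]. Most of the work lies in the second result, which rests on matrix mortality. Mortality is undecidable for $3\times3$ matrices [11], for pairs of matrices [12], and for $2\times2$ matrices [13]. In [14], it is used to show that stabilization of a general switched linear system by its switching signal is undecidable. These results do not apply directly here, because the relevant matrices must be the zero dynamics of one fixed plant under *all* permitted actuator subsets. With two actuators and one sensor, they differ by a matrix of rank at most one. We therefore prove undecidability for a pencil of companion matrices (Theorem 2). Encoding words by digits goes back to [11], matrices that check the order in which they are used appear in [13], and reachability with a choice among linear recurrences is studied in [15].

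Section II collects notation and known facts. Section III gives the controller. Section IV treats mortality, Section V derives the limits on control, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$. The matrix $b_J$ consists of the columns of $B$ indexed by $J$, and $C^S$ of the rows of $C$ indexed by $S$. Subvectors $y^S$ are defined likewise. The all-ones vector is $\mathbf 1$, and $\mathbf e_i$ is the $i$-th unit vector. A property is *generic* if it holds outside a proper algebraic subset of the parameter space.

### B. Known Facts

The triple $(A,b_J,C^S)$ is *strongly observable* if every solution of $x^+=Ax+b_Jv$ with $C^Sx(k)=0$ for all $k\ge0$ has $x(0)=0$. If $x\in\mathbb R^n$, the first $n$ outputs already force $x(0)=0$. Indeed, the subspaces of initial states from which the first $j$ outputs can be kept at zero decrease with $j$, and they stay constant once two consecutive ones agree.

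A set of square matrices is *mortal* if some finite product of its elements is zero.

An instance of the Post Correspondence Problem (PCP) is a finite list of pairs $(P_i,Q_i)$ of nonempty words over $\{1,2\}$. It is *solvable* if $P_{i_1}\cdots P_{i_j}=Q_{i_1}\cdots Q_{i_j}$ for some nonempty index sequence. Solvability is undecidable [16].

## III. Control

Consider the system

$$
x^+=Ax+Bv,\qquad y=Cx+a_y,\qquad
v_i=\begin{cases}u_i+a_{ui},& i\in\rho(k),\\ 0,& i\notin\rho(k),\end{cases}\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and attacks $a_u,a_y$ of arbitrary size. The set $\rho(k)\subseteq[n_u]$ contains the actuators that are switched on. Throughout, $1\le q_1<n_u$ and $0\le 2q_2<n_y$.

A controller chooses $u(k)$ and $\rho(k)$ as measurable functions of $y(0),\dots,y(k)$ and of independent random variables $\xi(0),\dots,\xi(k)$. It has *budget* $r$ if $\operatorname{card}\rho(k)\ge n_u-r$ for all $k$.

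**Assumption 1.** The attacks $a_u$ and $a_y$ are supported on fixed unknown sets $W_u$ and $W_y$, of cardinalities at most $q_1$ and $q_2$. The vector $a_y(k)$ is any measurable function of $\xi(0),\dots,\xi(k-1)$, and $a_u(k)$ is any measurable function of $\xi(0),\dots,\xi(k)$.

The attacker may thus know the controller, the state, and the current switch positions, but not future random draws. We call (1) *$r$-stabilizable* if some controller with budget $r$ achieves $x(k)\to0$ almost surely, for every $x(0)$ and every attack satisfying Assumption 1.

We use two conditions. The second is $(s,2q_2)$-sparse strong observability in the sense of [5].

**(c₁)** $(A,b_J)$ is stabilizable whenever $\operatorname{card}J\ge n_u-q_1$.

**(c₂)** $(A,b_J,C^S)$ is strongly observable whenever $\operatorname{card}J\le s$ and $\operatorname{card}S\ge n_y-2q_2$.

Let both hold, and let $r\ge q_1$. At every time $k$, draw a set $V(k)$ independently and uniformly among the subsets of $[n_u]$ with at most $r-q_1$ elements. List all pairs $(U,S)$ consisting of $q_1$ actuators and $n_y-q_2$ sensors. The controller devotes one *stage* to each pair in turn. A stage starting at time $k_0$ has three parts.

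1. For $n$ steps, set $\rho=[n_u]\setminus U$ and $u=0$. Find $z$ with $y^S(k_0+j)=C^SA^jz$ for $0\le j\le n$, and set $\hat x(k_0+n)=A^nz$. From then on, propagate $\hat x$ by (1) with $a_u=0$.
2. For $n$ more steps, keep the same $\rho$ and steer $\hat x$ into the stable subspace of $A$. This is possible by (c₁).
3. Afterwards, set $u=0$ and $\rho(k)=[n_u]\setminus(U\cup V(k))$.

The stage ends, and the next one begins, if no such $z$ exists or as soon as $y^S(k)\ne C^S\hat x(k)$.

**Theorem 1.** *Let $r\ge q_1$, and let (c₂) hold for some $s\ge0$ with $r+s\ge2q_1$. Then (1) is $r$-stabilizable if and only if (c₁) holds.*

*Proof:* The attacker can cancel the inputs of any $q_1$ actuators, so (c₁) is necessary.

For sufficiency, use the controller above. A stage with $U\supseteq W_u$ and $S\cap W_y=\emptyset$ never ends. Hence the list is never exhausted, and some stage lasts forever.

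Fix a pair $(U,S)$ and let $e=x-\hat x$. Let $\mathcal E_k$ be the event that the stage of this pair is in its third part at time $k$, has passed the test at time $k$, and has $e(k)\ne0$. This event depends only on the draws before time $k$.

Choose $V\subseteq W_u$ with $\operatorname{card}V\le r-q_1$ and $\operatorname{card}(W_u\setminus V)\le s$. Let $\pi>0$ be the probability of drawing $V$. Suppose that $\mathcal E_k$ occurs, that $V(k)=\dots=V(k+n-1)=V$, and that the stage survives through time $k+n$. On this interval, $e$ is driven only by the actuators in $W_u\setminus V$, and $C^{S\setminus W_y}e=0$. Then (c₂) gives $e(k)=0$, a contradiction. Therefore

$$
\pi^n\Pr(\mathcal E_k)\le\Pr\big(\text{the stage ends in }(k,k+n]\big).
$$

Summing over $k$ gives $\sum_k\Pr(\mathcal E_k)\le n\pi^{-n}$, so almost surely only finitely many $\mathcal E_k$ occur. There are finitely many pairs. Thus, in the stage that lasts forever, $x=\hat x$ from some time on, and $\hat x\to0$. ∎

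**Remark 1.** For $r=q_1$, the controller is deterministic, and (c₂) with $s=q_1$ can be weakened to strong detectability, meaning that zero output implies $x\to0$. In the first part, any solution $z$ may be used, since all solutions predict the same outputs. In the last stage, $C^{S\setminus W_y}e$ stays zero, so $e\to0$. This covers every plant to which the partial UIO controller of [1] applies, with $q_1$ unknown inputs in place of $2q_1$ and no assumption on stability under arbitrary switching.

**Remark 2.** If $B$ has full column rank, $r\ge q_1$ is necessary. Otherwise, one of $q_1$ attacked actuators is always on, and the attacker can keep $x^+-Ax=Bv$ bounded away from zero.

## IV. Mortality

For $f^0,f^1\in\mathbb Q^N$, let $Z_\theta$ be the companion matrix with first row $(f^0+\theta f^1)^\top$ and ones on the subdiagonal. Given a PCP instance, we build such a pencil in which $Z_0$ and $Z_1$ can search for a solution. Products that do not follow the search, forwards or backwards, will create no other zeros. Neither will large values of $\theta$.

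### A. Patterns

The pencil is that of the order-$N$ recurrence

$$
z_t=z_{t-1}+d_t,\qquad d_t=\theta_t\Big(\alpha z_{t-1}+\sum_{j=1}^{N-1}g(j)\,d_{t-j}\Big),\tag{2}
$$

acting on $(z_{t-1},\dots,z_{t-N})^\top$. The numbers $\alpha\ne0$ and $g(j)$ are chosen below, with $g(j)=0$ for $j\ge N$. The matrix $Z_0$ repeats the last value, so $Z_0^N=\mathbf 1\mathbf e_1^\top$.

A *pattern* $T$ is a finite set of times, taken up to translation, with nonzero weights $\theta_t$. Run (2) from the constant past $z=1$, with $\theta_t=0$ outside $T$, and let $\mu(T)$ be the final value of $z$. A *gap* is the distance between consecutive points. The mirror image of $T$ is $T^*$, and $\bullet$ is the pattern with one point of weight one.

For nonempty patterns $T,T'$ with last points $t,t'$ and increments $d,d'$, and for $a\ge1$, define

$$
E(T,T',a)=\sum_{\tau\in T}\sum_{\tau'\in T'}g\big(a+(t-\tau)+(t'-\tau')\big)\,d_\tau d'_{\tau'} .
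$$

A point of weight $\theta$ appended to $T$ after a gap $a$ has increment $\theta D(T,a)$, where

$$
D(T,a)=\alpha\mu(T)+E(T,\bullet,a)/\alpha,\qquad D(\emptyset,a)=\alpha .
$$

**Lemma 1.** *We have $\mu(T)=\mu(T^*)$. If $T$ consists of $F$, a gap $a$, and $R$, then*

$$
\mu(T)=\mu(F)\mu(R^*)+E(F,R^*,a)/\alpha .\tag{3}
$$

*If $T$ consists of $F$, a gap $a$, a point of weight $\theta$, a gap $a'$, and $R$, where $F$ and $R$ may be empty, then*

$$
\mu(T)=\mu(F\cup R)+\theta D(F,a)D(R^*,a')/\alpha .\tag{4}
$$

*Proof:* Since $z_{t-1}=1+\sum_{\tau<t}d_\tau$, we have

$$
d_t=\theta_t\Big(\alpha+\sum_{\tau<t}\big(\alpha+g(t-\tau)\big)d_\tau\Big).
$$

Give a nonempty chain $\tau_1<\dots<\tau_j$ in $T$ the weight $\prod_i\theta_{\tau_i}\prod_{i<j}(\alpha+g(\tau_{i+1}-\tau_i))$. Then $d_t/\alpha$ is the total weight of the chains ending at $t$, and $(\mu(T)-1)/\alpha$ is the total weight of all chains. The latter is invariant under reflection.

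The chains that meet both $F$ and $R$ contribute $(\mu(F)-1)(\mu(R^*)-1)+E(F,R^*,a)/\alpha$ to $\mu(T)$, which gives (3). Separating the chains through the marked point gives (4). ∎

### B. Encoding

For a word $P$, let $\langle P\rangle$ be the number with ternary expansion $0.P$. This map is injective. It satisfies $\langle PP'\rangle=\langle P\rangle+3^{-|P|}\langle P'\rangle$ and $\langle P\rangle+3^{-|P|}\le1$.

Set $w_0=w_1=w_2=0$ and $w_3=1$. At a step $k\ge4$ with $k\equiv0\pmod4$, choose an index $i$ and use the rules

$$
\begin{aligned}
w_k&=3^{-|P_i|}w_{k-4}+\big(1-3^{-|P_i|}-\langle P_i\rangle\big)w_{k-2}+\langle P_i\rangle w_{k-1},\\
w_{k+1}&=3^{-|Q_i|}w_{k-3}+\big(1-3^{-|Q_i|}-\langle Q_i\rangle\big)w_{k-2}+\langle Q_i\rangle w_{k-1},\\
w_{k+2}&=w_{k-2},\qquad w_{k+3}=w_{k-1}.
\end{aligned}
$$

Then $w_{4j}=\langle P_{i_j}\cdots P_{i_1}\rangle$ and $w_{4j+1}=\langle Q_{i_j}\cdots Q_{i_1}\rangle$.

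Each rule is a convex combination $w_k=\sum_{l=1}^4\omega_lw_{k-l}$ with $\omega_4>0$. With $\Omega_l=\sum_{j>l}\omega_j$, it reads $w_k-w_{k-1}=-\sum_{l=1}^3\Omega_l(w_{k-l}-w_{k-l-1})$. Define

$$
p_0=1,\qquad p_k=p_{k-1}+2^{-k}(w_k-w_{k-1}).
$$

Then $p_1=p_2=1$ and $|p_k-1|\le1/4$. For $k\ge4$,

$$
p_k=\sum_{l=1}^4\big(2^{1-l}\Omega_{l-1}-2^{-l}\Omega_l\big)p_{k-l},\tag{5}
$$

and all four coefficients are strictly positive.

At a step $k\ge6$ with $k\equiv2\pmod4$, we also allow the *test* rule $p_k=p_{k-1}-p_{k-2}$, after which no step may follow. A *run* of length $k\ge1$ is a permitted choice of rules up to step $k$. The instance is solvable if and only if some run ends with $p_k=0$.

Give each step $k\ge2$ a *label* $\nu_k$. It records $\min(k,6)$, the residue of $k$ modulo $8$, and the rules, with their indices $i$, used at those of the steps $k-2,k-1,k$ that are at least $4$. There are finitely many labels. The labels that may follow $\nu_k$ depend only on $\nu_k$, and no label precedes $\nu_2$.

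Let $\lambda>0$ be a small parameter, and put $m_k=p_{k-1}-\lambda p_k$. For small $\lambda$, we have $1/2\le m_k\le3/2$ in every run, including at a test.

**Lemma 2.** *For $k\ge3$ and $2\le l\le\min(5,k-1)$, there are computable rational functions $\eta_l,\psi_l$ of $\lambda$, depending only on $\nu_k$, such that*

$$
m_{k-1}=\sum_l\eta_lm_{k-l},\qquad p_{k-1}-p_k=\sum_l\psi_lm_{k-l}.
$$

*They have no pole at $0$, and $\eta_l(0)>0$.*

*Proof:* For $k\le5$, the label determines $p_0,\dots,p_k$. Take each $\eta_l$, respectively $\psi_l$, to be the left side divided by $\sum_lm_{k-l}$.

For $k\ge6$, the label expresses $p_{k-2},p_{k-1},p_k$ as linear forms in $(p_{k-3},\dots,p_{k-6})$. The linear map from this vector to $(m_{k-2},\dots,m_{k-5})$ is the identity at $\lambda=0$. Inverting it gives both relations. At $\lambda=0$, the first relation is (5) for step $k-2$, whose coefficients are positive. ∎

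Number the labels other than $\nu_2$ from $1$ to $M$, and set $L=6^{M+1}$ and $N=6L$. Put $\gamma(\nu_2)=L$, and $\gamma(\nu)=L+6^i$ for the label numbered $i$. The *level* of an integer $j\ge0$ is $\ell(j)=\lfloor j/L\rfloor$. A sum of $l\le5$ values of $\gamma$ has level $l$ and determines the multiset of labels involved.

Call $j$ *legal* if $j=\gamma(\nu_k)+\dots+\gamma(\nu_{k-l+1})$ in some run, with $1\le l\le\min(5,k-1)$. A legal $j$ determines $l$. It also determines $\nu_k$, because the recorded residues form an interval of length at most five modulo $8$.

Fix an integer $H\ge100$ larger than every $\eta_l(0)$. Set $\alpha=\lambda-1$ and $K=\lambda^{-10}$, and define for $1\le j<N$

$$
g(j)=K\lambda^{\ell(j)}\varphi(j),\qquad
\varphi(j)=\begin{cases}
0,& j=L,\\
-1,& j\ne L\text{ legal of level }1,\\
\eta_l+\lambda\psi_l/K,& j\text{ legal of level }l\ge2,\\
H,& j\text{ not legal.}
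\end{cases}
$$

In the rest of this section, $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, are computable from the instance and do not depend on $\lambda$ or on any pattern. All claims hold for $\lambda$ below a computable threshold, and we fix a rational $\lambda$ below it. In particular, $c\le|\varphi(j)|\le H$ for $j\ne L$, and $\varphi$ is negative only at legal integers of level one. Since $\ell$ is superadditive,

$$
|g(a+b)|\le HK\lambda^{\ell(a)+\ell(b)} .\tag{6}
$$

For a pattern $T$ with last point $t$, write $d(T)=d_t$ and

$$
\sigma(T)=\sum_{\tau\in T,\ 0<t-\tau<N}\lambda^{\ell(t-\tau)}|d_\tau|,\qquad
\|T\|=|\mu(T)|+|d(T)|+\sigma(T),
$$

with $\|\emptyset\|=1$. If $T^+$ is obtained by appending a point after a gap $a$, then

$$
\sigma(T^+)\le\lambda^{\ell(a)}\big(|d(T)|+\sigma(T)\big).\tag{7}
$$

A pattern $t_1<\dots<t_k$ is *regular* if all its weights are one and its gaps are $\gamma(\nu_2),\dots,\gamma(\nu_k)$ for some run.

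**Lemma 3.** *A regular pattern with $k$ points has $\mu(T)=\lambda^kp_k$, $d(T)=-\lambda^{k-1}m_k$, and $\|T\|\le10\lambda^{k-1}$.*

*Proof:* For $k=1,2$, the formula for $\mu$ follows from $1+\alpha=\lambda$ and $g(L)=0$. For $k\ge3$, induction, (2), and Lemma 2 give

$$
\mu(T)=\lambda^kp_{k-1}-K\lambda^{k-1}\Big(-m_{k-1}+\sum_{l\ge2}(\eta_l+\lambda\psi_l/K)m_{k-l}\Big)=\lambda^kp_k .
$$

Subtracting consecutive values gives $d(T)$. Finally, $|d(T)|+\sigma(T)$ has at most six terms, each at most $\tfrac32\lambda^{k-1}$. ∎

### C. Irregular Patterns

Along a regular pattern, the terms of size $K$ cancel. We next show that they fail to cancel at the first wrong gap.

**Lemma 4.** *Let $T,T'$ be regular, with $k$ and $k'$ points, where $k\ge2$ or $k'=1$. Let $1\le a<N$, and suppose that appending a point of weight one to $T$ after the gap $a$ does not give a regular pattern. Then*

$$
|E(T,T',a)|\ge cK\lambda^{\ell(a)+k+k'-2}.
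$$

*Proof:* If $k=k'=1$, then $a\ne L$ and the sum is $g(a)\alpha^2$.

Let $k\ge2$, and divide the sum by $K\lambda^{\ell(a)+k+k'-2}$. Index its terms by $(i,i')$, counting points backwards from the last points of $T$ and $T'$, which have index $0$. Let $j_{ii'}$ be the corresponding argument of $g$. Terms with $j_{ii'}\ge N$ vanish. By Lemma 3, the others equal

$$
\varphi(j_{ii'})\,\lambda^{\ell(j_{ii'})-\ell(a)-i-i'}\,m_{k-i}\,m'_{k'-i'} .
$$

The exponent is nonnegative, and the last two factors have product in $[1/4,9/4]$. There are three cases.

If $\ell(a)=0$, the term $(0,0)$ is at least $H/4$. Only the terms $(1,0)$ and $(0,1)$ can be negative, and each is at least $-9/4$.

If $\ell(a)\ge1$ and $a$ is not a value of $\gamma$, no term is negative, and the term $(0,0)$ is at least $c$.

If $a=\gamma(\nu)$, only the term $(0,0)$ can be negative. Suppose that $j_{10}=\gamma(\nu)+\gamma(\nu_k)$ is legal. Then $\nu$ and $\nu_k$ are adjacent in some run. By hypothesis, $\nu$ cannot follow $\nu_k$, so it precedes $\nu_k$. Hence $k\ge3$, and $\nu$ records the same residue as $\nu_{k-1}$, so $j_{20}$ is not legal. Thus $j_{10}$ or $j_{20}$ is not legal. Their levels are exactly $2$ and $3$, so the corresponding term is at least $H/4$. ∎

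Set $\Theta=K\lambda^{-5}$. From now on, every weight is either one or *heavy*, meaning $|\theta|\ge\Theta$. A pattern is *connected* if all its gaps are less than $N$. A pattern with $d=d(T)\ne0$ is

- *dominant* if $|\mu(T)|\le2|d|$ and $\sigma(T)\le\lambda^{1/2}|d|$;
- *strongly dominant* if $|\mu(T)-d|\le\lambda|d|$ and $K\sigma(T)\le\lambda^{-1/2}|d|$.

A strongly dominant pattern is dominant and has $\mu(T)\ne0$. A dominant pattern has $\|T\|\le4|d|$.

**Lemma 5.** *A nonempty connected pattern that is not regular is dominant. It is strongly dominant unless its last gap is $L$ and its last weight is one. Moreover, for every connected $T$ and $1\le a<N$,*

$$
|D(T,a)|\ge\lambda^2\|T\|>0.\tag{8}
$$

*Proof:* We show by induction that every connected pattern is empty, is regular, or consists of a strongly dominant pattern followed by zero or more points of weight one at gaps $L$. Cases 1 to 3 append a point of weight one and establish (8). Case 4 appends a heavy point.

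*Case 1: the extended pattern is regular.* If $T$ is empty, then $D=\alpha$. Otherwise, Lemma 3 gives $|D|\ge\lambda^k/2$ and $\|T\|\le10\lambda^{k-1}$. In both situations, (8) holds.

*Case 2: $T$ is regular and its extension is not, or $T$ is dominant and $a\ne L$.* We claim that

$$
|D(T,a)|\ge cK\lambda^{\ell(a)}\|T\| .\tag{9}
$$

Note that $K\lambda^{\ell(a)}\ge\lambda^{-5}$. For regular $T$, the claim follows from Lemma 3 and from Lemma 4 with $T'=\bullet$. For dominant $T$, it follows from

$$
|D|\ge K\lambda^{\ell(a)}\big(c|d(T)|-H\sigma(T)\big)-2|d(T)|,
$$

which uses (6). By (9) and (7), $|\mu(T^+)-D|=|\mu(T)|=O(\lambda^5)|D|$ and $K\sigma(T^+)=O(1)|D|$. Hence $T^+$ is strongly dominant.

*Case 3: points are appended at gaps $L$ to a strongly dominant $T_0$.* Let $T_i$ be the pattern after $i$ such points. Let $\mu_i$ and $D_i$ denote $\mu(T_i)$ and $d(T_i)$ divided by $d(T_0)$. For $i\ge1$, we have $D_i=\mu_i-\mu_{i-1}$ and

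$$
\mu_i=\lambda\mu_{i-1}+\sum_{l=2}^{\min(i,5)}g(lL)D_{i-l}+\varepsilon_i,\qquad|\varepsilon_i|\le H\lambda^{1/2}.\tag{10}
$$

Here $\varepsilon_i$ collects the points of $T_0$ before its last one and is bounded by (6). The integer $2L$ is not legal, so $G:=g(2L)=H\lambda^{-8}$. Also $|g(lL)|\le\lambda G$ for $l\ge3$. Up to errors $O(\lambda^{1/2})$,

$$
(\mu_0,\mu_1,\mu_2)=(1,0,G),\qquad(D_0,D_1,D_2)=(1,-1,G).
$$

We claim that for all $i\ge2$,

$$
\tfrac12G|D_{i-2}|\le(-1)^i\mu_i\le2G|D_{i-2}|,\qquad(-1)^iD_i\ge|D_{i-1}|,\qquad|\mu_i|\le2|D_i|.
$$

This holds for $i=2$. Let $i\ge3$. By induction, $|D_j|\le2|D_{i-2}|$ for $0\le j\le i-2$, and $|\mu_{i-1}|\le4G|D_{i-2}|$. So (10) gives $\mu_i=GD_{i-2}(1+O(\lambda))$, which proves the first assertion. Thus $\mu_i$ and $\mu_{i-1}$ have opposite signs, and $|\mu_i|\ge2|D_{i-2}|\ge|\mu_{i-2}|$. It follows that

$$
(-1)^iD_i=|\mu_i|+|\mu_{i-1}|\ge|D_{i-1}|,
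$$

which proves the other two assertions.

For all $i\ge1$, we now have $|\mu_i|\le2|D_i|$ and $|D_{i-1}|\le2|D_i|$. By (7) and induction, $\sigma(T_i)\le4\lambda|d(T_i)|$. Hence $T_i$ is dominant. Also $|d(T_i)|\ge\|T_{i-1}\|/8$, which gives (8).

*Case 4: the appended point is heavy.* The previous cases give (8) for $T$, so $|d(T^+)|\ge K\lambda^{-3}\|T\|$. Both $|\mu(T^+)-d(T^+)|$ and $\sigma(T^+)$ are at most $\|T\|$. Hence $T^+$ is strongly dominant. ∎

Lemma 5 does not exclude a zero just after a gap $L$. It cannot, since by Lemma 1 the mirror image of a successful run produces one. We therefore read each pattern from both ends.

**Theorem 2.** *From a PCP instance one can compute $N$, vectors $f^0,f^1\in\mathbb Q^N$, and a rational $\Theta>1$ with the following properties. If the instance is solvable, $\{Z_0,Z_1\}$ is mortal. If it is not, $\{Z_0,Z_1\}\cup\{Z_\theta:|\theta|\ge\Theta\}$ is not mortal.*

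*Proof:* If the instance is solvable, Lemma 3 gives a product $\Pi$ of $Z_0$ and $Z_1$ with $\mathbf e_1^\top\Pi\mathbf 1=0$. Then $Z_0^N\Pi Z_0^N=0$.

Conversely, a zero product gives a pattern $T$ with $\mu(T)=0$. By (3), $\mu$ is multiplicative across gaps of length at least $N$, so we may take $T$ connected.

Suppose that $T$ has a heavy point, and apply (4) there. By (3) and (6),

$$
|\mu(F\cup R)|\le(1+2HK)\|F\|\,\|R^*\|.
$$

By (8), the other term in (4) has modulus at least $K\lambda^{-1}\|F\|\,\|R^*\|$. This contradicts $\mu(T)=0$, so all weights are one.

Suppose that neither $T$ nor $T^*$ is regular. Since $\mu(T^*)=0$, Lemma 5 shows that the last gap of $T^*$ is $L$. The longest regular initial part $F$ of $T$ therefore has $k\ge2$ points. Let $R\ne\emptyset$ be the remainder and $a$ the gap between them. By Lemma 5, $R^*$ is regular or dominant.

If $R^*$ is regular with $k'$ points, Lemma 4 gives $|E(F,R^*,a)|\ge c\lambda^{k+k'-7}$, while $|\mu(F)\mu(R^*)|\le4\lambda^{k+k'}$.

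If $R^*$ is dominant, put $d^*=d(R^*)$. The terms of $E(F,R^*,a)$ that involve the last point of $R^*$ sum to $d^*E(F,\bullet,a)/\alpha$. By Lemma 4, this has modulus at least $cK\lambda^{\ell(a)+k-1}|d^*|$. By (6), the other terms have total modulus at most

$$
HK\lambda^{\ell(a)}\|F\|\,\sigma(R^*)\le10HK\lambda^{\ell(a)+k-1/2}|d^*| .
$$

Moreover, $|\mu(F)\mu(R^*)|\le4\lambda^k|d^*|$.

In both cases, (3) gives $\mu(T)\ne0$, a contradiction. Hence $T$ or $T^*$ is regular. By Lemma 3, its run ends with the value zero, so the instance is solvable. ∎

## V. Limits of Control

Throughout this section, $q_1\le r<2q_1\le n_u$ and $h=2q_1-r$. Thus $1\le h\le q_1$, and at least $h$ of the first $2q_1$ actuators are always on. The next lemma adapts the two-trajectory argument of [2], [5] to switching.

**Lemma 6.** *Let $\operatorname{card}S\ge n_y-2q_2$, and let $\mathcal D\subseteq\ker C^S$ be nonempty and bounded away from zero. Suppose that for every $\delta\in\mathcal D$ and every $J\subseteq[2q_1]$ with $h$ elements, there is $v$ with $A\delta+b_Jv\in\mathcal D$. Then (1) is not $r$-stabilizable.*

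*Proof:* Split $[2q_1]$ into sets $W_u,W_u'$ of size $q_1$. Split $[n_y]\setminus S$ into sets $W_y,W_y'$ of size at most $q_2$. Run two copies of the closed loop with the same random draws, starting with $\delta=x-x'\in\mathcal D$.

At each time, set $a_y=-C\delta$ on $W_y$ and $a_y'=C\delta$ on $W_y'$. Then $y=y'$, so both copies use the same $u$ and $\rho$. Let $J$ consist of the first $h$ elements of $\rho\cap[2q_1]$, and take $v$ as in the hypothesis. Set $a_u=v$ on $J\cap W_u$ and $a_u'=-v$ on $J\cap W_u'$, with all other entries zero. Then $\delta^+=A\delta+b_Jv\in\mathcal D$.

Both attacks satisfy Assumption 1, and on no sample path do both states tend to zero. ∎

### A. Undecidability

Take $N,f^0,f^1,\Theta$ from Theorem 2, and let $n_u=2q_1$. Define the linear forms

$$
\Lambda_j(v)=\sum_{i=1}^{2q_1}i^{j-1}v_i,\qquad j\in[h].
$$

For each set $J$ of $h$ actuators, there is a unique vector $\kappa_J$ supported in $J$ with $\Lambda_j(\kappa_J)=0$ for $j<h$ and $\Lambda_h(\kappa_J)=1$. Its support is all of $J$. Both facts follow from the invertibility of Vandermonde matrices.

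Let $J_0=[h]$ and $J_1=[2h]\setminus[h]$. By comparing supports, no other $\kappa_J$ lies in the span of $\kappa_{J_0}$ and $\kappa_{J_1}$. So some rational vector is orthogonal to these two and to no other $\kappa_J$. Adding a large multiple of it to a vector with the required values on $\kappa_{J_0}$ and $\kappa_{J_1}$, we compute a rational $\beta$ such that $\theta_J=\beta^\top\kappa_J$ satisfies

$$
\theta_{J_0}=0,\qquad\theta_{J_1}=1,\qquad|\theta_J|\ge\Theta\ \text{ for all other }J .
$$

Let $\Delta$ be a positive common denominator of the entries of all vectors $f^0+\theta_Jf^1$. Define a plant of order $n=h+N$ by

$$
\begin{aligned}
x_j^+&=\Lambda_j(v),&&1\le j<h,\\
x_h^+&=x_{h+1}+\Lambda_h(v),\\
x_{h+j}^+&=x_{h+j+1}-\Delta^j\big(f_j^0\Lambda_h(v)+f_j^1\beta^\top v\big),&&1\le j\le N,
\end{aligned}\tag{11}
$$

where $x_{n+1}=0$. Its sensors are $(Cx)_i=\sum_{j=1}^hi^{j-1}x_j$ for $i\in[h+2q_2]$. Any $h$ of them determine $x_1,\dots,x_h$.

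**Theorem 3.** *Fix $q_1\ge1$, $q_2\ge0$, and $r$ with $q_1\le r<2q_1$. No algorithm decides whether a given rational plant (1), of arbitrary order, is $r$-stabilizable. This remains true for plants that have nilpotent $A$, $n_u=2q_1$, and $n_y=2(q_1+q_2)-r$, and that satisfy (c₁) and (c₂) with $s=2q_1-r-1$. It also remains true if controllers must be deterministic.*

*Proof:* In (11), $A$ is nilpotent, so (c₁) holds. To check (c₂), suppose that $x_1,\dots,x_h$ vanish at all times and that $v$ is supported on at most $h-1$ actuators. The first line of (11) forces $v=0$. Then $x_h(j)=x_{h+j}(0)$ for $j\le N$, so $x(0)=0$.

It remains to show that (11) is $r$-stabilizable exactly when the PCP instance is solvable. Suppose that $v$ is supported in a set $J$ of $h$ actuators and that $x_1,\dots,x_h$ are zero. They remain zero at the next step if and only if $v=-x_{h+1}\kappa_J$. In that case, $\zeta=(x_{h+1},\dots,x_n)^\top$ satisfies

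$$
\zeta_j^+=\zeta_{j+1}+\Delta^j(f_j^0+\theta_Jf_j^1)\zeta_1,\qquad\zeta_{N+1}=0.
$$

Write this as $\zeta^+=\tilde Z_J\zeta$. The matrix $\tilde Z_J$ has integer entries, and

$$
\tilde Z_J=\Delta\,XZ_{\theta_J}^\top X^{-1},\qquad X=\operatorname{diag}(\Delta,\dots,\Delta^N).
$$

Nonzero scaling, a common similarity, and transposition all preserve mortality.

*Suppose that the instance is solvable.* By Theorem 2, some product of $\tilde Z_{J_0}$ and $\tilde Z_{J_1}$ is zero. The controller sets $u=0$ throughout. It recovers $x_1,\dots,x_h$ exactly from $y$, because two candidates that each match all but $q_2$ sensors agree on at least $h$ sensors.

The controller first switches between $\rho=J_0$ and $\rho=J_1$ in the order given by the zero product. Two trajectories with this schedule and the same values of $x_1,\dots,x_h$ differ by a solution of $\zeta^+=\tilde Z_{\rho}\zeta$, so they end in the same state. The controller therefore knows that state.

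From then on, it switches on $h$ actuators that have not been marked as attacked. Given $x(k)$ and the first $h$ coordinates of $x(k+1)$, it solves a Vandermonde system for $v(k)$, and so obtains $x(k+1)$. It marks every actuator with $v_i(k)\ne0$. Only attacked actuators are marked, so at least $q_1\ge h$ remain available. After the initial schedule, $v$ is nonzero at most $q_1$ times. Since $A$ is nilpotent, $x$ is eventually zero. This controller is deterministic.

*Suppose that the instance is not solvable.* By Theorem 2, the set of all $\tilde Z_J$ is not mortal. Let $\mathcal D$ consist of the states $(0,\zeta)$ such that $\zeta\in\mathbb Z^N$ is annihilated by no product of these matrices.

This set is nonempty. Otherwise, we could annihilate $\mathbf e_1$, then the image of $\mathbf e_2$, and so on, and obtain a zero product. It is invariant under every $\tilde Z_J$, and its elements are nonzero integer vectors. Lemma 6 with $S=[n_y]$ shows that no controller succeeds, even with randomization. ∎

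**Remark 3.** By Theorem 1, every plant (11) is $(r+1)$-stabilizable. The least sufficient budget is therefore not computable. For $q_1=r=1$ and $q_2=0$, the plant is observable, with two linearly independent actuators and one sensor. In general, $B$ can be given full column rank, as assumed in [1], by appending unmeasured states $\tilde x^+=v$. The enlarged plant is detectable, and it is $r$-stabilizable exactly when (11) is.

**Example 1:** Let $q_1=r=1$ and $q_2=0$, and consider

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&1\\-2&-2\\0&b\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\end{bmatrix},\qquad b=\pm4 .
$$

The zero dynamics of the two actuators are

$$
\tilde Z_{\{1\}}=\begin{bmatrix}2&1\\0&0\end{bmatrix},\qquad
\tilde Z_{\{2\}}=\begin{bmatrix}2&1\\-b&0\end{bmatrix}.
$$

Both are unstable, so no UIO exists even for one unknown input. For $b=4$, however, $\tilde Z_{\{1\}}\tilde Z_{\{2\}}\tilde Z_{\{1\}}=0$. Connecting actuators $1,2,1$ in turn reveals the state, and the plant is $1$-stabilizable. For $b=-4$, both matrices preserve the set $\{\zeta_1\ge1,\ \zeta_2\ge0\}$, so the plant is not $1$-stabilizable by Lemma 6. It is $2$-stabilizable by Theorem 1.

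### B. Generic Plants

The plants of Theorem 3 satisfy $n_y+r=2(q_1+q_2)$. On either side of this equality, counting settles the question for generic plants. The first part below uses the generic absence of zeros in nonsquare systems [17], for which we include a short argument.

**Theorem 4.** *Let $q_1\le r<2q_1$ and $n,n_u\ge2q_1$. A generic plant $(A,B,C)$ is $r$-stabilizable if $n_y+r>2(q_1+q_2)$, and is not $r$-stabilizable if $n_y+r<2(q_1+q_2)$.*

*Proof:* Let $J$ range over sets of $h$ actuators and $S$ over sets of $n_y-2q_2$ sensors.

In the first case, $\operatorname{card}S\ge h+1$. Condition (c₁) is generic. For $x^+=Ax+b_Jv$, consider the linear map

$$
\big(x(0),v(0),\dots,v(n-1)\big)\mapsto\big(C^Sx(0),\dots,C^Sx(n)\big).
$$

It is injective when $A$ is the upper shift, $b_J$ consists of the last $h$ unit vectors, and $C^S$ measures the first coordinate and the last $h$ coordinates. Some maximal minor is therefore a nonzero polynomial in $(A,B,C)$, and the map is generically injective. Hence (c₂) holds generically with $s=h$, and Theorem 1 applies.

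In the second case, $\operatorname{card}S<h$. Fix $S$. Generically, every $b_J$ has full column rank and every $C^Sb_J$ has full row rank. Let $\mathcal D=\{\delta\in\ker C^S:|\delta|\ge1\}$, which is nonempty. Given $\delta$ and $J$, choose $v$ with $C^S(A\delta+b_Jv)=0$. Adding to $v$ a large vector from the nontrivial kernel of $C^Sb_J$ puts $A\delta+b_Jv$ in $\mathcal D$. Lemma 6 applies. ∎

**Example 2:** Let $q_1=5$, $q_2=1$, and $n,n_u\ge11$. The rank condition for the partial UIOs of [1] requires at least $12$ sensors. With the same budget $r=5$, a generic plant is stabilizable with $8$ sensors and is not with $6$. With $r=8$, five sensors suffice.

## VI. Conclusion

For noise-free linear plants with fixed attacked sets, we have determined how far actuator switches can replace unknown input observers. A budget $q_1\le r\le2q_1$ lowers the number of unknown inputs that must be tolerated from $2q_1$ to $2q_1-r$. For $r<2q_1$, lowering it by one more makes stabilizability undecidable. Our controllers use exact consistency tests and guarantee convergence only. Their behavior under noise, and the decidability of the boundary case for plants of small fixed order, are not addressed here.

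## References

[1] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "An unknown input multi-observer approach for estimation and control under adversarial attacks," arXiv:1904.04237, 2019.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," in *Proc. American Control Conf.*, 2015.

[4] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, and P. Tabuada, "Securing state estimation under sensor and actuator attacks: Theory and design," arXiv:1904.01869, 2019.

[6] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "Revealing stealthy attacks in control systems," in *Proc. 50th Allerton Conf.*, 2012.

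[7] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," arXiv:1902.01423, 2019.

[8] A. Kanellopoulos and K. G. Vamvoudakis, "A moving target defense control framework for cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[9] Y. Mao et al., "Novel stealthy attack and defense strategies for networked control systems," arXiv:1908.09466, 2019.

[10] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[11] M. S. Paterson, "Unsolvability in 3×3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

[12] V. D. Blondel and J. N. Tsitsiklis, "When is a pair of matrices mortal?" *Inform. Process. Lett.*, vol. 63, 1997.

[13] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, "Mortality is undecidable for 2×2 integer matrices," arXiv:2611.06562, 2026.

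[14] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," arXiv:1601.08141, 2016.

[15] M. Hirvensalo, A. Kawamura, I. Potapov, and T. Yuyama, "Reachability in linear recurrence automata," in *Proc. Reachability Problems*, 2024.

[16] E. L. Post, "A variant of a recursively unsolvable problem," *Bull. Amer. Math. Soc.*, vol. 52, 1946.

[17] E. J. Davison and S. H. Wang, "Properties and calculation of transmission zeros of linear multivariable systems," *Automatica*, vol. 10, 1974.
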